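\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{The Depth-to-Heads Interplay in Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levine et al.\ proposed that the useful depth of a self-attention network is logarithmic in its width, and conjectured that a deeper network can be replicated by a shallower one. We determine how much depth their model sustains when its weights are Gaussian. With width $d$ and $H$ heads, the representation collapses to rank one at depth $\Theta(H\log(d/H))$. As $H$ and $d/H$ grow, the collapse has a sharp cutoff at $\frac38H\ln(d/H)$. The threshold is therefore logarithmic in width when the number of heads is fixed, as in their experiments, but linear in width when the head dimension is fixed. The cutoff extends to residual connections, to layer normalization, and to softmax attention on long Gaussian contexts. We also decide the approximate form of the conjecture for random networks. Up to a scalar factor, a single-head network of any depth is approximated at the same width and logarithmic depth. With two or more heads, a constant fraction of the depth must be kept, whatever the width.
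\end{abstract}

\section{Introduction}

How deep should a self-attention network of a given width be? \citet{kaplan} found that language modeling loss is insensitive to the shape of a Transformer over a broad range of shapes. \citet{levine} gave this observation a theory. By bounding the separation rank of unnormalized self-attention, they placed a threshold at depth $\log_3d$, where $d$ is the width. Their experiments showed a transition width that grows exponentially with depth, which they extrapolated to GPT-3 \citep{brown} and beyond. The same model was later used to study vocabularies and pretraining examples \citep{wies,levine22}.

That work leaves three questions. First, its experiments show that a network can be \emph{too deep} for its width, which its bounds do not explain. Second, its threshold does not involve the number of heads, and all its experiments use two heads, whereas GPT-3 has $96$. Third, it conjectures that beyond the threshold a network can be replicated by a shallower one of polynomial size.

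The lower bounds of \citet{levine} hold with probability one for random weights, but they count every nonzero term of a decomposition, however small. We keep the model and the random weights, and ask what the network computes at a visible scale. In this setting all three questions have precise answers.

\subsection{An overview of the results}

\textbf{A random self-attention network collapses to rank one at a depth of order $H\log(d/H)$, where $H$ is the number of heads.} Beyond this depth, the vectors at all positions are nearly multiples of a single vector, for any input. Before it, a well spread input keeps a high effective rank (theorem~\ref{thm:law}). For many heads we obtain the leading constant, $3/8$, and the exponent of the effective rank along the way (theorem~\ref{thm:cutoff}).

The cause is a feedback loop. Each layer multiplies the tokens by a random matrix built from their own second moment. Once the tokens have lost some rank, this matrix has lower rank too, and it removes rank faster. The number of heads sets the gain of the loop.

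Collapse makes the later layers redundant when there is one head, but not when there are two or more (theorem~\ref{thm:rep}). A depth threshold that is logarithmic in width thus does not by itself imply that depth can be traded for width.

\subsection{An overview of earlier work}

Rank collapse in softmax attention was identified by \citet{dong}, and studied at initialization by \citet{noci22} and \citet{giorlandino}. It is driven there by the mean of the tokens, which attention passes to every position. \citet{saada} remove this contribution, and show that the stable rank then remains proportional to the dimension at each fixed depth, in a model whose attention matrices are independent of the tokens. \citet{noci23} shape attention so that it has a limit with depth proportional to width.

\citet{fedorov} and \citet{koubbi} derive diffusion limits for random attention. The latter work is closest to ours in tracking the number of heads. It averages the heads, so that $H$ reduces the size of the attention branch, and it obtains a logistic equation for the mean overlap. Here the size of the branch is held fixed, and the collapse occurs even when the tokens have mean zero.

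For products of independent Gaussian matrices, the corresponding transition is at a depth proportional to $d$ \citep{akemann,hanin}. We know of no earlier result that identifies the feedback described above, or the depth at which it ends in collapse. Borrowed techniques are credited where they are used.

\section{The random self-attention network}

\subsection{The architecture}

The columns of $X\in\R^{d\times N}$ are the $N$ tokens, $S=XX^\top$, and $a=d/H$ is the head dimension. The layer of \citet{levine} is
\begin{equation}\label{eq:plain}
X\mapsto\sum_{h=1}^HO_hV_h\,XX^\top K_h^\top Q_hX=ODQX,\qquad D=\bigoplus_{h=1}^HD_h,\quad D_h=V_hSK_h^\top .
\end{equation}
Here $V_h,K_h,Q_h,O_h^\top\in\R^{a\times d}$, and $O,Q\in\R^{d\times d}$ are the concatenations of the $O_h$ and of the $Q_h$. All weights in all layers are independent standard Gaussians.

We also allow a residual connection, in which the attention branch supplies a share $\theta\in(0,1]$ of the variance:
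\begin{equation}\label{eq:layer}
X_{l+1}=M_lX_l,\qquad M=\sqrt{1-\theta}\,I+\sqrt{\theta/d}\;O\hat DQ,\qquad \hat D=D/\|D\|_F .
\end{equation}
The matrix $M_l$ is formed from $X_l$ and fresh weights. The normalization ensures that $\E|Mu|^2=|u|^2$. For $\theta=1$, the matrix $X_l$ is a positive multiple of the output of $l$ layers of eq.~\eqref{eq:plain}, whatever variances are given to the weight matrices.

\subsection{Restoring softmax and layer normalization}

Eq.~\eqref{eq:plain} omits the softmax. On long Gaussian contexts nothing is lost by this, because softmax attention acts linearly on a centered Gaussian distribution \citep{castin,boursier}. For $\beta_0>0$, consider the layer
\begin{equation}\label{eq:soft}
x^i\mapsto\sqrt{1-\theta}\,x^i+\frac{\sqrt{\theta/d}}{\beta_0\|D\|_F}\sum_{h=1}^H\sum_{j=1}^N\operatorname{softmax}_j\{\beta_0\langle Q_hx^i,K_hx^j\rangle\}\,O_hV_hx^j,
\end{equation}
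with $D$ formed from $XX^\top/N$.

\begin{proposition}\label{prop:soft}
Feed $N$ independent standard Gaussian tokens through $l$ layers of eq.~\eqref{eq:soft}. As $N\to\infty$, the empirical second moment of the outputs converges almost surely to $X_lX_l^\top$, where $X_l$ follows eq.~\eqref{eq:layer} with the same weights and $X_0=I_d$.
\end{proposition}

The second omitted operation is layer normalization. By the \emph{layer-normalized network} we mean eq.~\eqref{eq:layer} with input tokens of unit length, and with each token rescaled to unit length after every layer. Proposition~\ref{prop:ln} treats this variant.

\section{A measure of the diversity of positions}

Write $P_k=\tr S^k$. The \emph{effective rank} of a nonzero $X$, and its reciprocal, are
\[
r(X)=P_1^2/P_2,\qquad p(X)=1/r(X).
\]
The effective rank is invariant to scale, and equals $n$ when $X$ has exactly $n$ nonzero singular values, all equal. For tokens of unit length, $p$ is the mean squared cosine between two tokens. The largest eigenvalue of $S$ is at least $pP_1$. Hence $r(X)\le1+\varepsilon$ implies that $X$ is within relative Frobenius distance $\sqrt\varepsilon$ of a matrix of rank one.

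To show that rank survives, one must start from an input that has some. We call $X_0$ \emph{flat} if its nonzero singular values are equal and its rank is a positive multiple of $a$. Examples are $N$ orthonormal tokens with $a\mid N$, any whitened input, and the input $I_d$ of proposition~\ref{prop:soft}.

\section{The effect of heads on the depth threshold}

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. Define
\[
L_*=\frac{H}{\theta^2}\log(\theta a).
\]
For the network of \citet{levine} this is $H\log(d/H)$.

\subsection{The order of the threshold}

\begin{theorem}\label{thm:law}
Let $\theta a\ge2$.
\begin{enumerate}
\item[(i)] For every nonzero input and every $\varepsilon\in(0,\frac12)$, with probability at least $1-\varepsilon$,
\[
r(X_l)\le1+\varepsilon\qquad\text{for all }l\ge C\frac H{\theta^2}\log\frac{\theta a}\varepsilon .
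\]
\item[(ii)] For every flat input, with probability $1-o(1)$,
\[
r(X_l)\ge(\theta a)^c\qquad\text{for all }l\le cL_*.
\]
Here $o(1)$ tends to zero as $\theta a\to\infty$, uniformly in all other parameters.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} For (i), we follow the volume spanned by $k$ random combinations of the tokens, each scaled to unit length. Its square root contracts in expectation at a rate of order $\min\{1,k^2(\theta/d+\theta^2p/H)\}$. A weighted sum over dyadic $k$ then contracts at rate $\theta^2/H$ from every state. For (ii), the difficulty is that $P_k$ at one layer depends on $P_{2k}$ at the previous layer, so that no finite set of moments evolves on its own. When $\theta/H$ is small we control the largest eigenvalue by an exponential supermartingale. Otherwise we use a moment inequality for polynomials in Gaussian matrices, which remains valid when the degree is a small power of the dimension. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs. \qed

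\medskip
A network of depth $L$ has $4Ld^2$ parameters. Since $L_*$ has order $\log d$ for fixed $H$ and order $d$ for fixed $a$, we obtain two different scaling rules.

\begin{corollary}
Fix $\theta$ and a large budget of $n_{\rm par}$ parameters. The largest depth at which a flat input keeps effective rank at least $2$, with probability at least $\frac12$, is $\Theta(\log n_{\rm par})$ if the number of heads is fixed. It is $\Theta(n_{\rm par}^{1/3})$ if the head dimension is fixed and sufficiently large.
\end{corollary}

\subsection{A sharp cutoff}

The next theorem covers many heads with any $\theta$, and any number of heads with small $\theta$.

\begin{theorem}\label{thm:cutoff}
Suppose that $\theta a\to\infty$ and $\theta/H\to0$, at arbitrary rates, and that the inputs are flat. Fix $s>0$ and let $l=\lfloor sL_*\rfloor$. Then, in probability,
\[
\frac{\log r(X_l)}{\log(\theta a)}\to1-\frac{8s}3\quad\text{if }s<\frac38,
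\qquad\qquad
\sup_{l'\ge l}r(X_{l'})\to1\quad\text{if }s>\frac38 .
\]
\end{theorem}

\noindent\emph{Proof sketch.} Normalize $P_1=1$. Each layer injects a variance of about $\frac{\theta^2}HP_4/P_2^2+O(\theta/d)$. Let $z$ be the total variance injected so far. With $z$ as a clock, the network behaves like a long product of independent matrices, for which $P_k\approx\frac{k^{k-1}}{k!}z^{k-1}$ (the leading terms of the Fuss--Catalan numbers). Thus $p\approx z$ and $P_4/P_2^2\approx\frac83z$. The clock therefore grows by a factor of about $1+\frac{8\theta^2}{3H}$ per layer, from order $1/(\theta a)$ to order one. Appendix~\ref{app:small} contains the proof. \qed

\begin{proposition}\label{prop:ln}
Theorem~\ref{thm:law}(i) holds for the layer-normalized network. So does theorem~\ref{thm:cutoff}, provided that $N\le(\theta a)^{O(1)}$.
\end{proposition}

\subsection{Replicating a deep network by a shallow one}

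Read literally, the replication conjecture of \citet{levine} fails by the familiar count of degrees (see, e.g., \citealp{roy}): a generic network of depth $L$ has degree $3^L$, which no shallower network attains. This argument ignores the accuracy of approximation, and it can be applied to the scale of the output alone. We therefore ask for approximation up to a scalar factor, which may have either sign and may depend on the input. Let $\dist(Y,Y')$ be the sine of the angle between $Y$ and $Y'$ in the Frobenius inner product. It is a metric on lines, and we set it to $1$ if an argument is zero.

\begin{theorem}\label{thm:rep}
Let $\theta=1$ and $a\ge2$, and let $X_L$ be the output of the random network of depth $L$.
\begin{enumerate}
\item[(i)] Let $H=1$ and $\varepsilon\in(0,\frac12)$. From the weights one can construct a single-head network $Y$ of the same width, and of depth at most $C\log(d/\varepsilon)$, such that $\E\dist(X_L,Y)\le\varepsilon$ on every nonzero input.
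\item[(ii)] For every $H\ge2$ there are $c_H,C_H>0$ such that the following holds for $a\ge C_H$. Let the input consist of $N$ copies of a uniformly random unit vector $x$. With probability at least $0.99$ over the weights, every polynomial map $Y$ of degree at most $3^{c_HL-C_H}$ satisfies $\E_x\dist(X_L,Y)\ge c_H$.
\end{enumerate}
\end{theorem}

Part (ii) covers every network of at most $c_HL-C_H$ layers of eq.~\eqref{eq:plain}, with any width, any number of heads, linear input and output maps, and with or without plain skip connections. So, for large head dimension, replication at logarithmic depth under all input distributions holds exactly when there is one head.

\medskip\noindent\emph{Proof sketch.} On a representation of rank one, the attention scores only assign a scalar weight to each head. A single weight does not affect the direction of the output, so the remaining layers act as one linear map. Two weights have a ratio that depends on the input, and this separates nearby inputs exponentially fast. A polynomial of low degree cannot follow. Appendix~\ref{app:rep} contains the proof. \qed

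\section{Discussion}

Our results support the exponential relation between width and depth that \citet{levine} fitted, and give it a mechanism under which excess depth is harmful. In the regime of theorem~\ref{thm:cutoff}, sustaining $L$ layers requires $\theta a\ge e^{(b+o(b))L}$ with $b=8\theta^2/(3H)$. The exponent depends on the heads and on the residual connection. For this threshold, an exponent measured with two heads does not transfer to a family whose number of heads grows with its width.

The theorems concern random weights, that is, initialization or a Gaussian prior. They do not determine the depth that minimizes the loss after training. They also do not cover causal masks or nonlinear feed-forward layers, and they cover softmax only in the limit of proposition~\ref{prop:soft}. On short contexts the collapse driven by the mean may come first. Repeating the experiments of \citet{levine} with several numbers of heads would test whether the transition seen in trained networks is the one identified here.

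\appendix

\section{The action of one layer}

\subsection{Preliminaries}

Throughout, $m=\theta a$ and $\lambda=\theta^2/H$, so that $L_*=\lambda^{-1}\log m$ and $\theta/d=\lambda/m$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_j$ for the Schatten norms, with $\|\cdot\|_2=\|\cdot\|_F$. The letters $g$ and $G$ denote standard Gaussian vectors and matrices, unless stated otherwise. We use the following standard facts \citep{ledoux,janson}.

\begin{itemize}
\item[(G1)] For a Gaussian polynomial $f$ of degree at most $k$ with values in a normed space, any two $L^q$ norms with $1\le q<\infty$ are comparable, with constants depending only on $k$ and the exponents. For real $f$, we have $\Pr(|f|\ge\frac12\sqrt{\E f^2})\ge c_k$ and $\Pr(|f-\E f|>x\sqrt{\Var f})\le C_k\exp(-c_kx^{2/k})$.
\item[(G2)] The Poincar\'e inequality: $\Var f\le\E|\nabla f|^2$.
\item[(G3)] Chevet's inequality: $\E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$. Each of $\|AGB\|$ and $\|AGB\|_F$ exceeds its mean by more than $x\|A\|\|B\|$ with probability at most $e^{-x^2/2}$.
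\item[(G4)] If $0\le w_i\le\frac14$, then $\E\exp\sum_iw_i(g_i^2-1)\le\exp(2\sum_iw_i^2)$.
\end{itemize}

For positive semidefinite $A$ of trace one, we also have
\begin{equation}\label{eq:cov}
\E\|Z^\top(G^\top AG-I)Z\|\le C\big(\|A\|^{1/2}\|Z\|\|Z\|_F+\|A\|\|Z\|_F^2\big).
\end{equation}
Indeed, use Jensen's inequality to replace $I$ by $G'^\top AG'$, with $G'$ an independent copy, and pass to the independent matrices $(G\pm G')/\sqrt2$. This bounds the left side by $2\E\|Z^\top G^\top AG'Z\|$. Now apply (G3) twice, with $\|A\|_F\le\|A\|^{1/2}$.

\subsection{Moments of a layer}

Put $T=\hat D^\top\hat D$, $\tau=\tr T^2$, $t=\|T\|$ and $W=M^\top M$. Since $\tr T=1$, we have $1/d\le\tau\le t$. Given $D$, a unit vector $u$ satisfies
\begin{equation}\label{eq:Mu}
Mu\overset{\rm law}=\sqrt{1-\theta}\,u+\sqrt{\theta\chi/d}\;g,\qquad\chi=g'^\top Tg',
\end{equation}
with $g,g'$ independent. In particular, a nonzero input almost surely remains nonzero.

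\begin{lemma}\label{lem:one}
(a) Given $X$ and $D$, the law of $W$ is invariant under orthogonal conjugation, $\E W=I$, and
\[
\Cov(W_{ij},W_{kl})=v(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+v'\delta_{ij}\delta_{kl},
\]
where $v=\theta^2\tau(1+1/d)+\theta(2-\theta)/d$ and $v'=2\theta^2\tau/d$.

(b) Given $X$,
\[
\E\|D_h\|_F^2=a^2P_2,\qquad\E\|D_h\|_4^4=a^2\big[(a^2+2a+3)P_4+(2a+1)P_2^2\big],
\]
and $\Var\|D\|_j^j\le(C/d)(\E\|D\|_j^j)^2$ for $j=2,4$.
\end{lemma}

\begin{proof}
(a) Conjugating $M$ by an orthogonal $U$ replaces $(O,Q)$ by $(U^\top O,QU)$, which has the same law. Invariance and the symmetry of $W$ force the stated form of the covariance, with $v=\E W_{12}^2$ and $v'=\Cov(W_{11},W_{22})$. With $y_i=\hat DQe_i$,
\[
W_{12}=\sqrt{\theta(1-\theta)/d}\,(e_1^\top Oy_2+e_2^\top Oy_1)+(\theta/d)\langle Oy_1,Oy_2\rangle .
\]
The two terms are uncorrelated, with second moments $2\theta(1-\theta)/d$ and $\theta^2((1+1/d)\tau+1/d)$. Given $O$, the entries $W_{11},W_{22}$ are independent, with common mean $1-\theta+(\theta/d)\|O\hat D\|_F^2$. This mean has expectation $1$ and variance $2\theta^2\tau/d$.

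(b) The first mean is immediate. For symmetric $A$ and $G$ with $a$ rows,
\[
\E\tr(AG^\top G)^2=a(a+1)\tr A^2+a(\tr A)^2,\qquad\E(\tr AG^\top G)^2=a^2(\tr A)^2+2a\tr A^2 .
\]
Applying these to $K_h$ and then to $V_h$ gives the second mean. The gradient of $\|D_h\|_j^j$ in $K_h$ has norm at most $j\|D_h\|_j^{j-1}\|V_hS\|_j$. Jensen's inequality in $K_h^\top K_h$ gives $\E\|D_h\|_j^j\ge a^{j/2}\E\|V_hS\|_j^j$. The same holds with $K_h$ and $V_h$ exchanged. By (G2), H\"older's inequality and (G1), the relative variance of $\|D_h\|_j^j$ is at most $C/a$. The $H$ heads are independent, which gives $C/d$.
\end{proof}

\section{The upper bound on the threshold}\label{app:upper}

For nonzero $x_1,\dots,x_k$ with Gram matrix $\Gamma$, let $h(x_1,\dots,x_k)=(\det\Gamma/\prod_i\Gamma_{ii})^{1/4}\in[0,1]$. The following lemma uses the Jacobian of a projective action, in the manner of \citet{furstenberg}.

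\begin{lemma}\label{lem:vol}
Let $M$ be formed from $X$, and let $x_1,\dots,x_k$ be fixed, with $k\ge2$. Then
\[
\E\,h(Mx_1,\dots,Mx_k)\le\big(1-c\lambda\min\{1,k^2(p(X)+1/m)\}\big)\,h(x_1,\dots,x_k).
\]
\end{lemma}

\begin{proof}
Both sides vanish for dependent vectors, so assume that the $x_i$ are unit vectors spanning a space $E$ of dimension $k$. Condition on $D$. Let $W_E$ be the compression of $W$ to $E$, and put $J(u)=\det(W_E)^{1/2}/|Mu|^k$ for unit $u\in E$. Then
\[
\frac{h(Mx_1,\dots,Mx_k)}{h(x_1,\dots,x_k)}=\prod_iJ(x_i)^{1/(2k)}\le\frac1k\sum_i\sqrt{J(x_i)} .
\]
If $M$ is injective on $E$, then $J$ is the Jacobian of $u\mapsto Mu/|Mu|$, and its spherical average is $1$. Otherwise $J=0$ almost everywhere. By invariance the law of $J(u)$ does not depend on $u$. Hence $\E J\le1$, and
\[
\E\sqrt J\le1-\tfrac12\E(\sqrt J-1)^2 .
\]

Take orthonormal $u,u'\in E$. The polynomial $|Mu|^2-|Mu'|^2$ has second moment $4v$. By (G1) and Markov's inequality, with probability at least $c$ its absolute value is at least $\sqrt v$ while $|Mu|^2+|Mu'|^2\le C$. On this event either $J=0$ or $|\log(J(u)/J(u'))|\ge ck\sqrt v$. In both cases $(\sqrt J-1)^2\ge c\min\{1,k^2v\}$ at one of $u,u'$. Thus $\E\sqrt J\le1-c\min\{1,k^2v\}$.

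It remains to average over $D$. We have $\tau=\|D\|_4^4/\|D\|_F^4$. Apply (G1) to the numerator and Markov's inequality to $\|D\|_F^2$. By lemma~\ref{lem:one}(b), $\tau\ge cP_4/(HP_2^2)$ with probability at least $c$. If $P_1=1$, Jensen's inequality gives $P_4\ge P_2^3$, so in general $P_4/P_2^2\ge p$. On this event $v\ge\theta^2\tau+\theta/d\ge c\lambda(p+1/m)$. The lemma follows since $\lambda\le1$.
\end{proof}

Let $R_k(X)=\E\,h(Xg^1,\dots,Xg^k)$, with independent $g^i$. We claim that
\begin{equation}\label{eq:R}
R_k\ge\tfrac12\ \text{ if }k^2p\le\tfrac1{16},\qquad c(1-p)^{1/4}\le R_2\le1-cp,\qquad R_k\le R_2^{k/2}\ \text{ for even }k.
\end{equation}
Normalize $P_1=1$. Then $\E\|\Gamma-I\|_F^2=k(k+1)p$. If $k^2p\le\frac1{16}$, it follows that $\|\Gamma-I\|_F\le\frac12$ with probability at least $\frac58$. In that case $\log\det\Gamma\ge\tr(\Gamma-I)-\frac14$ and $\sum_i\log\Gamma_{ii}\le\tr(\Gamma-I)$, so $h\ge e^{-1/16}$. This gives the first claim.

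For $k=2$ we have $\E\det\Gamma=1-p$, $\E\Gamma_{12}^2=p$ and $\E\Gamma_{11}\Gamma_{22}=1$. By (G1) and Markov's inequality, each of the events $h^4\ge c(1-p)$ and $h^4\le1-cp$ has probability at least $c$. This gives the second claim. The third is Fischer's determinant inequality, applied to $k/2$ independent pairs.

\begin{lemma}\label{lem:lyap}
Let $m\ge2$, let $k_{\max}$ be the least power of two with $k_{\max}^2\ge m$, and put $\Lambda(X)=\sum_{k=2,4,8,\dots,k_{\max}}kR_k(X)$. Then
\[
c(1-p)^{1/4}\le\Lambda\le C\min\{\sqrt m,r\},\qquad\E[\Lambda(X_{l+1})\mid X_l]\le(1-c\lambda)\Lambda(X_l).
\]
\end{lemma}

\begin{proof}
The bounds on $\Lambda$ follow from eq.~\eqref{eq:R}, which gives $R_k\le e^{-ckp}$. Let $k_1$ be the least index in the sum with $k_1^2(p+1/m)\ge\frac1{64}$. It exists, since $k_{\max}$ qualifies. By lemma~\ref{lem:vol}, no term increases in expectation, and the terms with $k\ge k_1$ contract by $1-c\lambda$. If $k_1=2$ we are done. Otherwise $k_1^2p\le\frac1{16}$, so the term $k_1$ is at least $k_1/2$, while the earlier terms sum to at most $k_1$. The contracting terms therefore make up at least a third of $\Lambda$.
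\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:law}(i)]
If $r>1+\varepsilon$, then $\Lambda\ge c\varepsilon$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:tail}
\Pr\Big(\sup_{l\ge L}r(X_l)>1+\varepsilon\Big)\le\frac C\varepsilon\min\{\sqrt m,r(X_0)\}\,e^{-c\lambda L}.
\end{equation}
This is at most $\varepsilon$ for $L\ge C\lambda^{-1}\log(m/\varepsilon)$.
\end{proof}

\section{The lower bound and the cutoff}\label{app:lower}

\subsection{Small values of $\theta/H$}\label{app:small}

\begin{lemma}\label{lem:small}
For every sufficiently small $\eta>0$ there is $\varepsilon(\eta)>0$ with the following property. Let $\theta/H\le\varepsilon(\eta)$ and let the input be flat. With probability $1-o(1)$ as $m\to\infty$, uniformly in the other parameters, there is a layer $\iota=(\frac38+O(\eta))L_*$ such that
\begin{itemize}
\item $r(X_l)\ge cm^\eta$ for all $l\le\iota$, and $r(X_\iota)\le Cm^\eta$;
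\item $\log r(X_l)=\log m-\frac83\lambda l+O(\eta\log m)$ for $\eta L_*\le l\le\iota$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n\in[a,d]$ be the rank of the input, and normalize $\tr S_0=1$. Let $\F_l$ be generated by the layers that produce $X_l$, together with the matrices $V_h,K_h$ of the next layer. Let $v_l$ be the quantity $v$ of lemma~\ref{lem:one} for $M_l$, which is $\F_l$-measurable. Define
\[
z_0=\frac1n+\frac1{\sqrt{ad}}\in\Big[\frac1d,\frac2a\Big],\qquad z_{l+1}=z_l+v_l,\qquad\delta=m^{-\eta},\qquad(\mu_1,\mu_2,\mu_3,\mu_4)=\big(1,1,\tfrac32,\tfrac83\big).
\]
We omit the index $l$ when it is clear. With $\ell=1+\log H$, consider the conditions
\begin{align}
&\|S\|\le C_1z,\label{eq:I1}\\
&|P_1-1|\le\eta,\qquad|P_k-\mu_kz^{k-1}|\le(\eta z+C_2z_0)z^{k-2}\quad(k=2,3,4),\label{eq:I2}\\
&\Big|\frac{H\tau}{P_4/P_2^2+2/a}-1\Big|\le\eta,\qquad t\le\frac{C_3\ell^2}H\Big(\frac{\|S\|^2}{P_2}+\frac1a\Big).\label{eq:I3}
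\end{align}
The absolute constants $C_3,C_1,C_2$ are fixed in steps 1, 2 and 4, respectively. Let $\iota$ be the first $l$ at which $z_l>\delta$ or one of the conditions fails. It is a stopping time. Since $v\ge\theta/d\ge d^{-2}$, we have $\iota\le d^2$. We will show that with probability $1-o(1)$ all the conditions still hold at $\iota$.

\medskip\noindent\emph{Step 1: the heads.} By lemma~\ref{lem:one}(b) and (G1), both $\|D\|_F^2$ and $\|D\|_4^4$ are within a factor $1\pm d^{-1/4}$ of their means, except with probability $C\exp(-cd^{1/16})$. This gives the first part of eq.~\eqref{eq:I3} for large $m$. Next apply (G3) to $V_h$ and then to $K_h$, with $x^2=20\log d\le20a\ell$. Except with probability $3Hd^{-10}$, every head satisfies
\[
\|D_h\|\le\|V_hS\|_F+(\sqrt a+x)\|V_hS\|\le C\big(\sqrt{a\ell P_2}+a\ell\|S\|\big).
\]
This gives the second part. By a union bound, eq.~\eqref{eq:I3} holds for all $l\le d^2$ with probability $1-o(1)$.

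For $l<\iota$ we claim that
\begin{equation}\label{eq:ratio}
P_4/P_2^2\le\|S\|^2/P_2\le C(z+1/a).
\end{equation}
If $z\ge4C_2z_0$, then $P_2\ge z/2$ and the claim follows from eq.~\eqref{eq:I1}. Otherwise we use $P_2\ge P_1^2/n$ and $nz_0^2\le4/a$. Since $1/a\le\sqrt Hz_0$, eqs.~\eqref{eq:I3} and~\eqref{eq:ratio} give $\theta t\le C\theta\ell^2H^{-1/2}z\le C(\theta/H)^{1/4}z$. Hence, for $l<\iota$,
\begin{equation}\label{eq:b}
\theta/d\le b:=\theta t\le\beta z,\qquad v\le4b,
\end{equation}
where $\beta\le\frac14$ can be made as small as we wish through the choice of $\varepsilon(\eta)$. That choice is made last. Steps 2 to 4 use the conditions only through eqs.~\eqref{eq:I1} and~\eqref{eq:b} and the bound $P_1\le2$, and step 2 uses only eq.~\eqref{eq:b}. The choice of constants is therefore not circular.

For each scale $\zeta=2^jz_0\le4\delta$ with $j\ge0$, let $\iota_\zeta$ be the minimum of $\iota$ and the first $l$ with $z_{l+1}>\zeta$. This is a stopping time, and $z_l\le\zeta$ up to it. By eq.~\eqref{eq:b}, $z$ at most doubles in each step before $\iota$. So every $l\le\iota$ satisfies $l\le\iota_\zeta$ for some scale $\zeta\le2z_l$.

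\medskip\noindent\emph{Step 2: the largest eigenvalue.} We first show that, for a small absolute constant $c_*$,
\begin{equation}\label{eq:mgf}
\E[|Mu|^{2k}\mid\F_l]\le e^{Ck^2v}\qquad\text{if }|u|=1,\quad0<k\le c_*d,\quad kb\le c_* .
\end{equation}
In eq.~\eqref{eq:Mu}, put $w=1-\theta+\theta\chi$ and $\theta'=\theta\chi/w$. Considering $\theta\ge\frac12$ and $\theta<\frac12$ separately shows that $\theta'\le\min\{1,2\theta(1+\chi)\}$. We have
\[
|Mu|^2/w=1+2\sqrt{\theta'(1-\theta')/d}\,\langle g,u\rangle+\theta'(|g|^2/d-1).
\]
The inequality $y\le e^{y-1}$, Cauchy--Schwarz and (G4) give
\[
\E_g|Mu|^{2k}\le w^ke^{Ck^2\theta'/d}\le\exp\big((k+2Ck^2/d)\,\theta(\chi-1)+4Ck^2\theta/d\big).
\]
Applying (G4) to $\chi$ bounds the expectation by $\exp(Ck^2(\theta^2\tau+\theta/d))$, which proves eq.~\eqref{eq:mgf}.

Fix a scale $\zeta$, and put $k=c_*/\zeta\le c_*n$ and $\Phi_l=\E_g|X_lg|^{2k}$. As in \citet{cohen}, rotational invariance gives $\E[\Phi_{l+1}\mid\F_l]=\Phi_l\,\E[|M_lu|^{2k}\mid\F_l]$. Also $\Phi_0\le e^{2k^2/n}$, by (G4). So $\Phi_le^{-Ck^2z_l}$, stopped at $\iota_\zeta$, is a nonnegative supermartingale with initial value at most $1$. Except with probability $e^{-k}$, it stays below $e^k$, and then $\Phi_l\le e^{Ck}$ for all $l\le\iota_\zeta$. On the other hand,
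\[
\Phi_l\ge\|S_l\|^k\,\E|g_1|^{2k}\ge(ck\|S_l\|)^k .
\]
Thus $\|S_l\|\le C\zeta$. The failure probabilities sum to $o(1)$ over the scales. This fixes $C_1$ and proves eq.~\eqref{eq:I1} for all $l\le\iota$.

\medskip\noindent\emph{Step 3: increments of the moments.} Condition on $\F_l$, with $l<\iota$, and let primes refer to layer $l+1$. We have $\E P_1'=P_1$, and we claim that
\begin{align}
\E P_k'-P_k&=\frac{kv}2\sum_{i=1}^{k-1}P_iP_{k-i}+O\big((\sqrt\beta+\delta)vz^{k-2}\big)&&(2\le k\le4),\label{eq:drift}\\
\Var P_k'&\le Cvz^{2k-1}&&(1\le k\le4).\label{eq:var}
\end{align}
Every random norm below is the norm of a polynomial of bounded degree in $O,Q$. By (G1) and H\"older's inequality, the mean of a product of boundedly many such norms is at most a constant times the product of their means.

Put $Y=\sqrt\theta\hat DQX$. Then $\E\|Y\|_F\le C\sqrt\theta$, and $\E\|Y\|\le C(\sqrt b+\sqrt{\theta z})$ by (G3). The increment $B=X'^\top X'-X^\top X=X^\top(W-I)X$ equals
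\[
\sqrt{\tfrac{1-\theta}d}\,\big(X^\top OY+Y^\top O^\top X\big)+Y^\top\big(\tfrac1dO^\top O-I\big)Y+\theta X^\top(Q^\top TQ-I)X .
\]
Apply (G3) to the first term and eq.~\eqref{eq:cov} to the other two. Using $\theta/d\le b\le z$ and $1/d\le z$, each has mean operator norm at most $C\sqrt{bz}$. Hence $\E\|B\|\le C\sqrt\beta z$ and $\E\|S'\|\le Cz$. Lemma~\ref{lem:one}(a) gives $\E\|B\|_F^2\le Cv$.

Expand $P_k'=\tr(X^\top X+B)^k$. The terms with one factor $B$ have mean zero. By lemma~\ref{lem:one}(a), those with two factors have total mean
\[
\frac k2\sum_{i=1}^{k-1}\E\tr\big(S^i(W-I)S^{k-i}(W-I)\big)=\frac k2\sum_{i=1}^{k-1}\big(vP_iP_{k-i}+(v+v')P_k\big),
\]
where $v'\le2v$ and $P_k\le Cz^{k-1}\le C\delta z^{k-2}$. A term with $j\ge3$ factors is at most $\|S\|^{k-j}\|B\|^{j-2}\|B\|_F^2$ in absolute value, and this has mean $O(\sqrt\beta vz^{k-2})$. Eq.~\eqref{eq:drift} follows.

For eq.~\eqref{eq:var}, differentiating $\tr(X'^\top X')^k$ gives
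\[
\|\nabla_QP_k'\|_F^2\le C\tfrac\theta d\|\hat D^\top O^\top X'\|_F^2\,\|S'\|^{2k-2}\|S\|,\qquad
\|\nabla_OP_k'\|_F^2\le\tfrac Cd\|Y\|_F^2\,\|S'\|^{2k-1}.
\]
Moreover, $\frac\theta d\E\|\hat D^\top O^\top X'\|_F^2=\frac\theta dP_1\big(1-\theta+\theta((d+1)\tau+1)\big)\le Cv$. Now apply (G2).

\medskip\noindent\emph{Step 4: summation.} By eq.~\eqref{eq:var}, the martingale part of $P_k$, stopped at $\iota_\zeta$, has variance at most $C\zeta^{2k}$. By Doob's inequality its absolute value ever exceeds $\zeta^{k-1/2}$ with probability at most $C\zeta$. Summing over the scales, with probability $1-O(\delta)$ these martingale parts are $O(\sqrt\delta z_l^{k-1})$ for all $l\le\iota$.

Put $\gamma=\sqrt\beta+\sqrt\delta$. On this event $P_1=1+O(\gamma)$, and summing eq.~\eqref{eq:drift} gives $P_2=z+O(\gamma z+z_0)$. The initial value of $P_k$ is $n^{1-k}\le z_0^{k-1}$, and
\[
\frac k2\sum_{i=1}^{k-1}\mu_i\mu_{k-i}=(k-1)\mu_k,\qquad(k-1)v_lz_l^{k-2}=(1+O(\beta))\big(z_{l+1}^{k-1}-z_l^{k-1}\big).
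\]
Summing eq.~\eqref{eq:drift} for $k=3$, and then for $k=4$, therefore gives
\[
P_k=\mu_kz^{k-1}+O\big((\gamma z+z_0)z^{k-2}\big)\qquad\text{for all }l\le\iota .
\]
The implied constants depend only on $C_1$. Let $C_2$ be the largest of them, and choose $\varepsilon(\eta)$ so that $C_2\gamma\le\eta$ for large $m$. Then eq.~\eqref{eq:I2} holds for all $l\le\iota$. No condition fails at $\iota$, so $\delta<z_\iota\le2\delta$.

\medskip\noindent\emph{Step 5: the clock.} Let $A=C/\eta$ with $C$ large. Since $v\ge\lambda/m$ and $z_0\le2/m$, the clock enters $[A/m,2A/m]$ within $\lceil A/\lambda\rceil=o(L_*)$ layers. From then until $\iota$, eq.~\eqref{eq:I2} gives $P_k=(1+O(\eta))\mu_kz^{k-1}$. By eq.~\eqref{eq:I3} and the formula for $v$,
\[
z_{l+1}=\big(1+(\tfrac83+O(\eta))\lambda\big)z_l,\qquad p(X_l)=(1+O(\eta))z_l .
\]
We may assume that $\lambda\le\varepsilon(\eta)\le\eta$. In this range, then, $\log(mz_l)=(\frac83+O(\eta))\lambda l+O(A)$. Finally, $p(X_l)\le Cz_l$ for every $l\le\iota$, by eq.~\eqref{eq:I2}. Together with $\delta<z_\iota\le2\delta$, these estimates give all the assertions.
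\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:cutoff}]
For $s<\frac38$, apply lemma~\ref{lem:small} and let $\eta\to0$. For $s>\frac38$, consider the first layer at which $r\le Cm^\eta$. With probability $1-o(1)$ it occurs by depth $(\frac38+O(\eta))L_*$. Restart the Markov chain $X_l$ there, and apply eq.~\eqref{eq:tail} with $\varepsilon=m^{-\eta}$. After $O(\eta L_*)$ further layers, with probability $1-o(1)$ the effective rank stays below $1+m^{-\eta}$ forever. For small $\eta$ the total depth is less than $\lfloor sL_*\rfloor$.
\end{proof}

Fixing one small $\eta$ in lemma~\ref{lem:small} also proves theorem~\ref{thm:law}(ii) whenever $\theta/H$ is at most an absolute constant $\varepsilon_0$.

\subsection{The remaining values of $\theta/H$}

Suppose that $\theta/H>\varepsilon_0$. Then $H\le C$ and $L_*\le C\log a$. It suffices to show that, with probability $1-o(1)$, we have $r(X_l)\ge\sqrt a$ for all $l\le L:=\lfloor c\log a\rfloor$.

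A \emph{letter} is a member of a family of independent $a\times a$ matrices with independent $\mathcal N(0,1/a)$ entries, or the transpose of one. A \emph{positive program} is a finite directed acyclic multigraph with a source and a sink, in which each edge carries a nonnegative multiple of a letter or of $I$. It computes the sum, over paths from source to sink, of the product along the path. We prove the following lemma in section~\ref{app:tech}.

\begin{lemma}\label{lem:haag}
If $Z$ is computed by a positive program with $n$ nodes and $a\ge Cn^6$, then
\[
\Var\|Z\|_F^2+\E\|Z\|_4^4\le\frac{Cn^{10}}a\big(\E\|Z\|_F^2\big)^2 .
\]
\end{lemma}

The law of the sequence $r(X_l)$ is unchanged if the input is scaled, rotated on either side, or stripped of zero columns. So we may take $X_0$ to be an identity matrix padded with zero rows. To separate out the normalization, define for $\xi\in\R^L$
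\[
X_{l+1}(\xi)=\sqrt{1-\theta}\,X_l(\xi)+\sqrt{\theta/d}\;\frac{e^{\xi_l}}{\nu_l}\,OD_l(\xi)QX_l(\xi),\qquad\nu_l^2=\E\|D_l(0)\|_F^2,
\]
where $D_l(\xi)$ is formed from $X_l(\xi)$. The actual network is $X_l(\xi^*)$, where $\xi^*$ is given recursively by $\xi^*_l=-\frac12\log(\|D_l(\xi^*)\|_F^2/\nu_l^2)$.

Cut all matrices into $a\times a$ blocks. Each matrix has at most $H^2$ blocks. Sums, products and transposes of programs are obtained by parallel composition, series composition and reversal. Hence each block of $X_l(0)$ or $D_l(0)$ has a positive program with at most $C^{l+1}$ nodes. If $c$ is small and $a$ is large, lemma~\ref{lem:haag} and the triangle inequality give
\begin{equation}\label{eq:block}
\Var\|Z\|_F^2+\E\|Z\|_4^4\le a^{-0.9}\big(\E\|Z\|_F^2\big)^2\qquad\text{for }Z\in\{X_l(0),D_l(0)\},\ l\le L.
\end{equation}

We now make this uniform over the cube $|\xi|_\infty\le\rho:=(2L3^L)^{-1}$. Let $f(\xi)$ be $\|X_l(\xi)\|_F^2$ or $\|D_l(\xi)\|_F^2$. Then $f(\xi)=\sum_\alpha e^{\langle\alpha,\xi\rangle}f_\alpha$, where $0\le\alpha_j\le4\cdot3^{l-j-1}$ for $j<l$, and $\alpha_j=0$ otherwise. Each $f_\alpha$ is a polynomial in the weights with nonnegative coefficients. By Wick's formula, $\E f_\alpha\ge0$ and $\Cov(f_\alpha,f_{\alpha'})\ge0$. A partial derivative of $f$ of order $j$ at $\xi=0$ thus has standard deviation at most $(2\cdot3^L)^j$ times that of $f(0)$. Summing the Taylor series gives
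\[
\Big(\E\sup_{|\xi|_\infty\le\rho}|f(\xi)-\E f(\xi)|^2\Big)^{1/2}\le e\sqrt{\Var f(0)} .
\]
The norm $(\E\|\cdot\|_4^4)^{1/4}$ is likewise monotone in nonnegative coefficients. The Taylor series of $X_l(\xi)$ therefore gives $\E\sup_{|\xi|_\infty\le\rho}\|X_l(\xi)\|_4^4\le e^4\E\|X_l(0)\|_4^4$. By eq.~\eqref{eq:block} and Markov's inequality, with probability $1-O(La^{-0.3})$ the following hold throughout the cube, for all $l\le L$ and both choices of $f$:
\begin{equation}\label{eq:cube}
|f(\xi)-\E f(\xi)|\le a^{-0.3}\,\E f(0),\qquad\|X_l(\xi)\|_4^4\le a^{-0.6}\big(\E\|X_l(0)\|_F^2\big)^2 .
\end{equation}

Since $\E f_\alpha\ge0$, we have $|\log(\E f(\xi)/\E f(0))|\le4\sum_{j<l}3^{l-j-1}|\xi_j|$, which is at most $1$ on the cube. As long as $|\xi_j^*|\le\rho$ for $j<l$, eq.~\eqref{eq:cube} therefore gives
\[
|\xi_l^*|\le2\sum_{j<l}3^{l-j-1}|\xi_j^*|+Ca^{-0.3}.
\]
By induction, $|\xi_l^*|\le C5^la^{-0.3}\le\rho$ for all $l<L$, if $c$ is small. So eq.~\eqref{eq:cube} applies at $\xi^*$, and yields $r(X_l)\ge(e^{-1}-a^{-0.3})^2a^{0.6}\ge\sqrt a$. This completes the proof of theorem~\ref{thm:law}(ii). \qed

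\subsection{The technical lemma}\label{app:tech}

Lemma~\ref{lem:haag} is a finite-dimensional relative of the inequality of \citet{haagerup}. Its proof uses the classical reduction of a ribbon graph to a small diagram \citep{chapuy,feldheim}, together with the positivity of the coefficients.

\begin{proof}[Proof of lemma~\ref{lem:haag}]
For a word $w$, let $\varphi(w)$ count the non-crossing pairings of its positions that pair each letter with its transpose. Extended linearly, $\varphi$ is the trace of a free circular family \citep{nica}. Writing $|Z|^2=\varphi(ZZ^\top)$, we thus have $|Z^\top|=|Z|$ and $\varphi(ZZ')\le|Z||Z'|$. For polynomials with nonnegative coefficients, $|Z|$ is monotone in the coefficients, and
\begin{equation}\label{eq:super}
|ZZ'|\ge|Z||Z'|,\qquad\E\|Z\|_F^2\ge a|Z|^2 .
\end{equation}
The first inequality counts only those pairings of $Z(Z'Z'^\top)Z^\top$ that pair the middle factor within itself. The second keeps only the non-crossing terms of Wick's formula.

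Replace $Z$ by $GZG'$, where $G,G'$ are new letters. This adds two nodes, which we include in $n$, and preserves $\E\|Z\|_F^2$. By Jensen's inequality it decreases neither term on the left of the lemma. By eq.~\eqref{eq:super}, it now suffices to bound each term by $Can^{10}|Z|^4$.

\emph{The expansion.} By Wick's formula, $\E\tr(ZZ^\top ZZ^\top)$ and $\Var\tr(ZZ^\top)$ are sums over four paths of the program and a pairing of their letters. The letters lie on one circle in the first case. In the second they lie on two circles, which the pairing must connect. Call the gap between consecutive letters a \emph{corner}; it carries a summation index. Each pair identifies the row indices of its two letters, and also their column indices. This partitions the corners into \emph{classes}. A term equals the product of the path coefficients times $a^{-q}$, where $q$ is the number of pairs minus the number of classes. The classes and pairs are the vertices and edges of a connected graph, so $q\ge-1$. Call the four corners at which paths meet \emph{junctions}.

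\emph{The reduction.} Repeatedly delete two adjacent letters that belong to one path, are paired, and are transposes of each other, and merge the two outer corners. This removes one pair and one class, so it preserves $q$. The letters $G,G'$ occur once in each path and are never deleted. Hence the junctions survive, and each circle keeps at least four letters. When no deletion remains possible, any class of size one is a junction.

Call a corner of the reduced configuration a \emph{cut} if its class contains a junction or has size at least three. The class sizes $s$ satisfy $\sum(s-2)=2q$. We have $s\le3(s-2)$ for $s\ge3$, and $s\le3(s-2)+4$ for the at most four classes that contain junctions. Thus there are at most $6q+16$ cuts. They divide the circles into at most $6q+16$ arcs, each lying in one path.

If a corner between two letters is not a cut, then the partners of these letters meet at the other corner of its class. The pairing therefore maps each arc onto an arc, in the same or in the reverse order. It cannot map an arc to itself. For it would then exchange the two middle letters, and these meet at only one corner. So the arcs are matched, and two matched arcs spell equal or mutually transposed words.

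Restore the deleted letters. At each corner they form a block that is paired within itself without crossings. Attach a block that sits at a cut to the preceding arc; no block sits at a junction. The four paths are now divided into at most $3q+8$ matched pairs of segments $(w,w')$. On each of these, the pairing is one of those counted by $\varphi(ww')$ or by $\varphi(ww'^\top)$.

\emph{The count.} For each segment, record which of the four paths contains it, and the tail of the edge carrying its first letter along that path. Record also the matching, and which of the two alternatives holds for each matched pair. For a given $q$ there are at most $(33n^2)^{3q+8}$ records. As the program is acyclic, a record determines for each path the ordered nodes $x_0,\dots,x_j$ at which it is divided, from source to sink.

Let $Z_{xy}$ be the sum over paths from $x$ to $y$. By Cauchy--Schwarz for $\varphi$, the total coefficient of all paths and pairings with a given record is at most the product of $|Z_{x_ix_{i+1}}|$ over all segments. For each of the four paths, $Z_{x_0x_1}\cdots Z_{x_{j-1}x_j}$ is coefficientwise at most $Z$. By eq.~\eqref{eq:super}, the product is therefore at most $|Z|^4$. Each of the two terms is thus at most
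\[
\sum_{q\ge-1}a^{-q}(33n^2)^{3q+8}|Z|^4\le2a(33n^2)^5|Z|^4,
\]
provided that $a\ge2(33n^2)^3$.
\end{proof}

\section{Proof of theorem~\ref{thm:rep} on replication}\label{app:rep}

Since $\dist$ ignores scalars, we work with eq.~\eqref{eq:plain}.

\subsection{One head}

Here $X_{l+1}=A_lS_lB_lX_l$, with $A=OV$ and $B=K^\top Q$. Put $\Pi_l=A_{L-1}\cdots A_l$ and $Y_l=\Pi_lX_l$, so that $Y_L=X_L$. For $l\ge1$, the map $Y_l$ is a network of depth $l$ and width $d$, because $\Pi_l$ can be absorbed into its last output matrix. We claim that
\begin{equation}\label{eq:tele}
\E\big[\dist(Y_l,Y_{l+1})^{1/2}\mid X_l\big]\le C(1-p(X_l))^{1/4}.
\end{equation}

Drop the index $l$. We must compare $\Pi X$ with $\Pi SBX$, where $\Pi,B,X$ are independent. After scaling, write $X=uw^\top+Z$, where $u,w$ are top unit singular vectors. Then $\|Z\|_F^2/(1+\|Z\|_F^2)\le1-p$. Since $\dist\le1$, we may assume that $\|Z\|_F\le1$, and it suffices to obtain the bound $C\|Z\|_F^{1/2}$. We have
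\[
SBX=(u^\top Bu)\,uw^\top+Z',\qquad Z'=uu^\top BZ+ZZ^\top BX,\qquad\E\|Z'\|_F^2\le Cd\|Z\|_F^2 .
\]
Comparing both matrices with $\Pi uw^\top$ gives
\[
\dist(\Pi X,\Pi SBX)\le\frac{\|\Pi Z\|_F}{|\Pi u|}+\frac{\|\Pi Z'\|_F}{|u^\top Bu|\,|\Pi u|}.
\]

Scale $\Pi$ so that $\|\Pi\|_F^2=d$. Its law is invariant under rotations on the right, so $\E\Pi^\top\Pi=I$. Also, $|\Pi u|^2$ is distributed as a convex combination of the variables $d\omega_i^2$, where $\omega$ is uniform on the sphere and independent of the coefficients. By convexity, $\E|\Pi u|^{-2/3}\le\E|\sqrt d\,\omega_1|^{-2/3}\le C$. Next, $u^\top Bu$ is distributed as $|g|g_1'$, so $\E|u^\top Bu/\sqrt d|^{-2/3}\le C$. Apply H\"older's inequality, in the form $\E(f/f')^{1/2}\le(\E f^2)^{1/4}(\E f'^{-2/3})^{3/4}$, to each fraction. This proves eq.~\eqref{eq:tele}.

By the triangle inequality and lemma~\ref{lem:lyap} with $\lambda=1$,
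\[
\E\dist(Y_{L'},X_L)\le\E\dist(Y_{L'},X_L)^{1/2}\le C\sqrt d\sum_{l\ge L'}e^{-cl}.
\]
This is at most $\varepsilon$ for $L'=\lceil C\log(d/\varepsilon)\rceil$. If $L\le L'$, take the network itself. \qed

\subsection{Two or more heads}

The argument compares lengths of curves, as in \citet{poole}. On $N$ copies of $x$, a layer returns $N$ copies of a multiple of $\sum_hs_h(x)O_hV_hx$, where $s_h(x)=\langle K_hx,Q_hx\rangle$. This vector is the image of $s(x)\otimes x$ under $O\bigoplus_hV_h$.

Let unit vectors $x,y$ span lines at an angle $\phi\in(0,\pi/2]$. Let $\psi$, $\tilde\phi$ and $\phi'$ be the angles between the lines spanned by $s(x)$ and $s(y)$, by the two tensors, and by the two outputs, respectively. Then
\[
\sin^2\tilde\phi=\sin^2\phi+\cos^2\phi\,\sin^2\psi .
\]
A linear map reduces the sine of an angle by at most its condition number on the relevant plane. The condition number of $\bigoplus_hV_h$ on $\R^H\otimes\operatorname{span}(x,y)$ is independent of $\tilde\phi$. Given all other weights, that of $O$ on the resulting plane is distributed as for a Gaussian $d\times2$ matrix. For fixed $H$, both have means tending to $1$ as $a\to\infty$. Hence $\E[1/\sin\phi']\le(1+o(1))\E[1/\sin\tilde\phi]$, uniformly in $\phi$.

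After a change of sign, $y=x\cos\phi+x^\perp\sin\phi$. Given all $K_h$ and $Q_hx$, the vector $s(x)$ is fixed, and the $s_h(y)$ are independent Gaussians with standard deviations $|K_hy|\sin\phi$. With probability $1-o(1)$, all $|K_hy|$ exceed $\sqrt a/2$. Since $H\ge2$, there is a unit vector orthogonal to $s(x)$. The component of $s(y)$ along it then has absolute value at least $\frac14\sqrt a\sin\phi$ with probability at least $0.6$. Also $|s(y)|\le3\sqrt{Ha}$ with probability at least $\frac89$. So $\sin\psi\ge\sin\phi/(12\sqrt H)$ with probability at least $\frac13$.

Treating $\phi\le\pi/4$ and $\phi>\pi/4$ separately, we obtain $\kappa=\kappa(H)\in(0,1)$ such that, for large $a$,
\[
\E[1/\sin\phi']\le(1-\kappa)/\sin\phi+2 .
\]
Now let $(x,y)$ be a uniformly random pair of unit vectors at the angle $\phi_0=\arcsin((1-\kappa)^L)$, and let $\phi_L$ be the angle after $L$ layers. Iteration gives $\E[1/\sin\phi_L]\le1+2/\kappa$. By Markov's and Jensen's inequalities, with probability at least $0.99$ over the weights,
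\[
\E_{x,y}\sin\phi_L\ge\kappa':=0.01/(1+2/\kappa).
\]

Let $Y$ be a polynomial map of degree at most $n$, regarded as a function of $x$. We may assume that it is not identically zero on the sphere. On almost every great circle it is a nonzero trigonometric polynomial of degree at most $n$. The corresponding curve in projective space meets almost every hyperplane at most $2n$ times, so by Crofton's formula its length is at most $2\pi n$. Averaging along the circle gives $\E_{x,y}\dist(Y(x),Y(y))\le n\phi_0$. By the triangle inequality,
\[
2\,\E_x\dist(X_L,Y)\ge\kappa'-n\phi_0 .
\]
The right side is at least $\kappa'/2$ whenever $n\le\kappa'(1-\kappa)^{-L}/\pi$, which proves the claim. \qed

\section{Proofs of the propositions on softmax and layer normalization}

\begin{proof}[Proof of proposition~\ref{prop:soft}]
Let $\pi_N$ be the empirical law of the input tokens. Almost surely it converges weakly to the standard Gaussian, and $\int e^{|x|^2/4}d\pi_N$ stays bounded. Fix such a sample, and weights for which every $D$ in eq.~\eqref{eq:layer} is nonzero. At layer $l$, token $i$ equals $f_N(x^i)$ for a map $f_N:\R^d\to\R^d$. We show by induction that $|f_N(x)|=O(1+|x|)$ uniformly in large $N$, and that $f_N(x)\to X_lx$ locally uniformly. This is trivial for $l=0$.

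Suppose it holds at layer $l$. By uniform integrability the empirical second moment tends to $S_l=X_lX_l^\top$, and
\[
\Psi_N(q):=\log\int e^{\langle q,f_N\rangle}d\pi_N\to\tfrac12q^\top S_lq\qquad\text{for every }q.
\]
These functions are smooth and convex, so $\nabla\Psi_N(q)\to S_lq$ locally uniformly. The bound on $\int e^{|x|^2/4}d\pi_N$ and Jensen's inequality give $|\Psi_N(q)|=O(1+|q|^2)$. By convexity, $|\nabla\Psi_N(q)|=O(1+|q|)$. The softmax average of the tokens in head $h$ is $\nabla\Psi_N(\beta_0K_h^\top Q_hf_N(x))$. Substituting it into eq.~\eqref{eq:soft} proves both assertions for the next layer, with limit $M_lX_lx$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:ln}]
In appendix~\ref{app:upper}, define $R_k$ using $k$ independent, uniformly chosen tokens in place of the $Xg^i$. Rescaling the tokens does not change $h$, so lemma~\ref{lem:vol} applies. Now $\E\|\Gamma-I\|_F^2=k(k-1)p$ and $1-p\le R_2\le1-p/4$. Hence lemma~\ref{lem:lyap} holds with the lower bound $\Lambda\ge1-p$, which suffices for eq.~\eqref{eq:tail}.

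For theorem~\ref{thm:cutoff}, run the proof of lemma~\ref{lem:small} on $U_l=M_{l-1}\cdots M_0X_0$, whose columns are positive multiples of the tokens. Add to the definition of $\iota$ the condition that each squared column norm is within a factor $1\pm\eta$ of its initial value. Under this condition, the second moment from which $D$ is formed agrees with $U_lU_l^\top$, after scaling, to within a factor $1+O(\eta)$ in the semidefinite order. The same is then true of each eigenvalue. So eq.~\eqref{eq:I3} holds with $O(\eta)$ in place of $\eta$ and a larger $C_3$, and the five steps apply with these changes.

It remains to check the added condition at $\iota$. Each squared column norm, divided by its initial value, is a martingale. By (G1), its increment at $l<\iota$ has conditional $L^q$ norm at most $C_q\sqrt{v_l}$. For $q\ge2$, the inequality of \citet{burkholder} bounds the $q$th moment of the maximal deviation of a martingale with increments $\Delta_l$ by
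\[
C_q\Big(\E\big(\textstyle\sum_l\E[\Delta_l^2\mid\F_l]\big)^{q/2}+\sum_l\E|\Delta_l|^q\Big).
\]
Since $\sum_{l<\iota}v_l\le2\delta$, this is at most $C_q\delta^{q/2}$. The added condition therefore fails with probability at most $C_qN\eta^{-q}m^{-\eta q/2}$, which is $o(1)$ for a large fixed $q$. The two effective ranks agree to within $1+O(\eta)$ up to $\iota$, so lemma~\ref{lem:small} holds for the layer-normalized network. Together with eq.~\eqref{eq:tail}, it gives theorem~\ref{thm:cutoff} as before.
\end{proof}

\end{document}
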